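\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}
\title{A Short Proof of No Regret in D2D Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a device-to-device (D2D) network whose users cache parts of files and serve each other's requests, with a base station supplying whatever is missing. The main theorem of Paschos, Destounis and Iosifidis states that their distributed caching policy has regret $O(\sqrt T)$ over $T$ arbitrary requests, with an explicit constant. That constant is wrong: the theorem as printed fails on a network of three users. We prove the corrected theorem, for the same policy and every step size, from one exchange inequality and one telescoping sum. The proof needs no convexity lemma, duality theorem or subdifferential calculus. We also show that, for this policy, the corrected dependence on the size and degree of the network is tight up to a constant factor.
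\end{abstract}

\section{Introduction}

Wireless devices can relieve a base station (BS) by storing content and passing it to their neighbors. The difficulty is that each device must fill its cache before it knows what will be requested. Paschos, Destounis and Iosifidis \cite{d2d} proposed for this task the Distributed Online Caching Policy (DOCP), in which every request triggers a projected gradient step at the nearby caches. Their main theorem bounds its \emph{regret}, the cost it pays in excess of the best fixed placement.

That theorem cannot be proved as printed, because it is false. Its proof uses two invalid estimates, one for the distance between placements and one for the size of the gradient, and Sec.~\ref{sec:examples} gives counterexamples to the statement itself. The $\sqrt T$ rate and the independence from the catalog size do hold, but the constant must involve both the number of caches and the degree of the network. The correct expression is not new: it is the one obtained for bipartite caching networks in \cite{infocom,ton}.

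The existing analyses spend most of their effort on the routing cost, which is the value of a linear program. The proofs in \cite{d2d,ton} show that this value is convex, extract a subgradient by strong duality, and then apply the argument of Zinkevich \cite{zinkevich}. Greedy routing is described in \cite{ton}, but there the multipliers come from solving the linear program. Explicit multipliers, equal to the cost of the last source needed minus the cost of a given source, are known in related models \cite{idn,acai,fan}. In \cite{acai} they are obtained after rewriting the objective as a weighted sum of minima, and in \cite{fan} they are justified by the KKT conditions and the sensitivity theory of convex programs.

Here we compare the routing of the policy directly with that of the benchmark. The comparison is the classical exchange argument for the fractional knapsack problem, cf.~\cite{dantzig}. It takes three lines and yields the only inequality that Zinkevich's telescoping sum requires. We use that sum unchanged.

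Our contributions are the following. \emph{(i)} We give a self-contained proof of the corrected theorem, in which the exchange inequality replaces both lemmas of \cite{d2d} and the duality theorem behind them. The result contains the printed bound, with its exact constant, whenever the two estimates asserted in \cite{d2d} hold. \emph{(ii)} We show that the printed bound fails in general. \emph{(iii)} We show that no step size of order $1/\sqrt T$ improves the corrected bound by more than a constant factor.

\section{System Model}\label{sec:model}

We use the model of \cite{d2d}.

\textbf{Network}. The users form a set $\Ic$ of size $I$, and the BS has index $0$. User $i$ can download from a set $\Jc(i)$ of \emph{sources}: itself, its neighbors and the BS. Source $j$ charges $c_{ij}$ per unit of data, where $0=c_{ii}\le c_{ij}<c_{i0}$ for $j\ne0$. We write
\[
c^*=\max_i c_{i0},\qquad J^*=\max_i|\Jc(i)|,\qquad d=J^*-1,
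\]
so that a user reaches at most $d$ caches.

\textbf{Requests}. There are $N$ unit-size files. In slot $t=1,\dots,T$, user $i_t$ asks for file $n_t$. Nothing is assumed about this sequence.

\textbf{Caching}. User $j$ has capacity $C_j$ and stores a coded fraction $y^{j,n}$ of file $n$. Its cache vector $y^j$ lies in
\[
\Yc_j=\Big\{x\in[0,1]^N:\ \sum_n x^n\le C_j\Big\}.
\]
A \emph{placement} is a point of $\Yc=\prod_{j\in\Ic}\Yc_j$, and $C=\max_jC_j>0$. The BS holds every file, which we express by the convention $y^{0,n}=1$.

\textbf{Routing}. Coded fractions from different sources add up. Thus the routings that serve the request of slot $t$ from placement $y$ are
\[
\Zc_t(y)=\Big\{(z^j)_{j\in\Jc(i_t)}:\ 0\le z^j\le y^{j,n_t},\ \sum_jz^j=1\Big\}.
\]

\section{Problem Formulation}\label{sec:problem}

When the slot is fixed we abbreviate $c_j=c_{i_tj}$. The cost of placement $y$ in slot $t$ is
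\[
f_t(y)=\min_{z\in\Zc_t(y)}\sum_jc_jz^j .
\]
A policy $\sigma$ chooses $y_t\in\Yc$ before it sees the request of slot $t$. With $y^*$ a minimizer of $\sum_tf_t$ over $\Yc$, its regret is
\[
R_T(\sigma)=\sup\ \mathbb E\Big[\sum_{t=1}^T\big(f_t(y_t)-f_t(y^*)\big)\Big],
\]
where the supremum is over all distributions of request sequences. Our upper bound holds for each sequence separately.

Theorem~1 of \cite{d2d} claims that, with the step size $\gamma_0=\sqrt{2CJ^*}/(c^*\sqrt T)$,
\begin{equation}\label{eq:printed}
R_T(\mathrm{DOCP})\le c^*\sqrt{2CJT}.
\end{equation}
The symbol $J$ is not defined there, and the proof indicates $J=J^*$. We will see that \eqref{eq:printed} fails both for $J=J^*$ and for $J=I$.

\section{Analysis of the D2D Caching Algorithm}\label{sec:algorithm}

\subsection{Comparing Two Routings}

Serve the request greedily: visit the sources from the cheapest to the most expensive, and take all that each one has until the file is complete. Call this routing $z_t$, and let the \emph{price} $p_t$ be the cost of the source that completes the file. Then
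\begin{equation}\label{eq:greedy}
z_t^j=y_t^{j,n_t}\ \text{ if } c_j<p_t,\qquad z_t^j=0\ \text{ if } c_j>p_t .
\end{equation}
Define the saving offered by source $j$ as
\begin{equation}\label{eq:beta}
\beta_t^j=\max\{p_t-c_j,\,0\},
\end{equation}
and set $\beta_t^j=0$ for $j\notin\Jc(i_t)$. The BS is the most expensive source, so $\beta_t^0=0$. Hence $\beta_t=(\beta_t^j)_{j\in\Ic}$ has at most $d$ nonzero entries, each at most $c^*$.

\begin{lemma}[Exchange]\label{lem:exchange}
For every $y\in\Yc$,
\begin{equation}\label{eq:exchange}
f_t(y_t)-f_t(y)\le\sum_{j\in\Ic}\beta_t^j\big(y^{j,n_t}-y_t^{j,n_t}\big).
\end{equation}
\end{lemma}
\noindent\emph{Proof:} Let $w$ be an optimal routing for $y$. Both $w$ and $z_t$ sum to one, so
\[
f_t(y_t)-f_t(y)\le\sum_jc_j(z_t^j-w^j)=\sum_j(p_t-c_j)(w^j-z_t^j).
\]
By \eqref{eq:greedy} and $0\le w^j\le y^{j,n_t}$, each term with $c_j\ge p_t$ is at most $0$, and each term with $c_j<p_t$ is at most $\beta_t^j(y^{j,n_t}-y_t^{j,n_t})$. \hfill$\blacksquare$

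For $y=y_t$ the same computation gives $\sum_jc_j(z_t^j-w^j)\le0$, so the greedy routing is optimal.

\subsection{Algorithm Description}

DOCP starts from any $y_1\in\Yc$ and has a step size $\gamma>0$. In slot $t$, user $i_t$ fetches its file and reports $\beta_t^j$ to each cache $j$ in its range. The caches then move to
\begin{equation}\label{eq:update}
y_{t+1}^j=\Pi_{\Yc_j}\big(y_t^j+\gamma\beta_t^je_{n_t}\big),\qquad j\in\Ic,
\end{equation}
where $e_n$ is the $n$th unit vector and $\Pi_{\Yc_j}$ is the Euclidean projection.\footnote{The formula in \cite{d2d} projects on $[0,1]^N$, which would let the caches overflow; the accompanying text specifies the feasible set. Likewise, the $\arg\max$ that defines $y^*$ there stands for $\arg\min$.} Caches out of range stay unchanged. In \cite{d2d} the messages are described as optimal Lagrange multipliers. Sec.~\ref{sec:multipliers} checks that \eqref{eq:beta} fits this description, and covers the other choices as well.

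Recall that projecting a point $x$ does not increase its distance to any $u\in\Yc_j$. Indeed, $v=\Pi_{\Yc_j}(x)$ satisfies $(x-v)^\top(u-v)\le0$, since otherwise a small move from $v$ toward $u$ would get closer to $x$. Expanding $\norm{(x-v)-(u-v)}^2$ then gives $\norm{x-u}\ge\norm{v-u}$.

\subsection{Performance Guarantees}

\begin{theorem}[Regret of DOCP, corrected]\label{thm:main}
For every step size $\gamma>0$, every request sequence and all $y_1,y\in\Yc$,
\begin{align}
\sum_{t=1}^T\big(f_t(y_t)-f_t(y)\big)
&\le\frac{\norm{y_1-y}^2}{2\gamma}+\frac\gamma2\sum_{t=1}^T\norm{\beta_t}^2\label{eq:first}\\
&\le\frac{CI}{\gamma}+\frac{\gamma\,d\,(c^*)^2\,T}{2}.\label{eq:second}
\end{align}
In particular, $\gamma=\sqrt{2CI}/(c^*\sqrt{dT})$ gives
\[
R_T(\mathrm{DOCP})\le c^*\sqrt{2CId\,T}.
\]
\end{theorem}
\noindent\emph{Proof:} Let $\Phi_t=\norm{y_t-y}^2$. Drop the projection in \eqref{eq:update}, expand the square and apply Lemma~\ref{lem:exchange}:
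\begin{align*}
\Phi_{t+1}&\le\Phi_t-2\gamma\sum_{j\in\Ic}\beta_t^j\big(y^{j,n_t}-y_t^{j,n_t}\big)+\gamma^2\norm{\beta_t}^2\\
&\le\Phi_t-2\gamma\big(f_t(y_t)-f_t(y)\big)+\gamma^2\norm{\beta_t}^2 .
\end{align*}
Summing over $t$ and using $\Phi_{T+1}\ge0$ proves \eqref{eq:first}. For \eqref{eq:second}, we have $\norm{\beta_t}^2\le d(c^*)^2$, and $\Phi_1\le2CI$ because $(a-b)^2\le a+b$ for $a,b\in[0,1]$. \hfill$\blacksquare$

The proof in \cite{d2d} asserts that $\norm{y_1-y^*}^2\le2CJ^*$ and $\norm{\beta_t}\le c^*$. On every run where these estimates hold, \eqref{eq:first} with $\gamma=\gamma_0$ gives exactly the bound $c^*\sqrt{2CJ^*T}$ of \eqref{eq:printed}. In general they fail, because all $I$ caches contribute to the distance and up to $d$ caches receive a message. On arbitrary runs with the step $\gamma_0$, inequality \eqref{eq:second} gives
\[
R_T(\mathrm{DOCP})\le\frac12\Big(\frac I{J^*}+d\Big)\,c^*\sqrt{2CJ^*T}.
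\]
So DOCP with its original step size still has no regret, at rate $\sqrt T$ and uniformly in $N$.

\subsection{Other Choices of Multipliers}\label{sec:multipliers}

The messages in \cite{d2d} come from a pair $\alpha\in\mathbb R$, $\beta\ge0$ that maximizes $D(y_t,\alpha,\beta)$. Here $D(y,\alpha,\beta)$ is the minimum, over $z\in[0,1]^{\Jc(i_t)}$, of
\begin{equation}\label{eq:lagr}
\sum_jc_jz^j+\alpha\Big(\sum_jz^j-1\Big)+\sum_j\beta^j\big(z^j-y^{j,n_t}\big).
\end{equation}
Substituting an optimal routing shows that $D(y,\alpha,\beta)\le f_t(y)$ for every $y$ with entries in $[0,1]$. Now take $y=y_t$, $\alpha=-p_t$ and $\beta$ from \eqref{eq:beta}. The coefficient of $z^j$ in \eqref{eq:lagr} becomes $\max\{c_j-p_t,0\}$. By \eqref{eq:greedy}, the minimum is attained at $z_t$ and equals its cost $f_t(y_t)$. Thus \eqref{eq:beta} is an optimal multiplier.

It follows that every maximizer $(\alpha,\beta)$ has value $f_t(y_t)$, and therefore
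\[
f_t(y)\ge D(y,\alpha,\beta)=f_t(y_t)-\sum_j\beta^j\big(y^{j,n_t}-y_t^{j,n_t}\big).
\]
This is \eqref{eq:exchange}. Hence \eqref{eq:first} holds for every choice of optimal multipliers, and \eqref{eq:second} holds for every choice with entries at most $c^*$. Some such restriction is implicit in \cite{d2d}: when $y_t^{j,n_t}=0$, arbitrarily large values of $\beta^j$ are optimal.

\subsection{Time-Varying Networks}

Lemma~\ref{lem:exchange} concerns a single slot. Theorem~\ref{thm:main} therefore remains valid when links and costs change arbitrarily between slots, provided that the maxima defining $c^*$ and $d$ also range over time. A link that is costlier than the BS is never used and can be deleted.

\section{Counterexamples and Tightness}\label{sec:examples}

This section explains why the statement had to change; the proof above does not depend on it. Throughout, $c_{i0}=1$ and all caches have the same integer capacity $C$.

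\textbf{The degree matters}. Take $d$ users, pairwise linked at zero cost, with $N\ge(d+1)C$ and $\gamma\le C/N$. Each cache starts with $C/N$ of every file, and one user requests the files $1,\dots,N$ in repeated rounds. We claim that after $k$ requests of a round, each cache holds
\begin{equation}\label{eq:cycle}
(C-k\gamma)/N+\gamma\,\mathbf 1\{n\le k\}
\end{equation}
of file $n$. Suppose this is true for some $k<N$. The caches together hold less than one unit of file $k+1$, so the price is $1$ and each cache receives $\beta^j_t=1$. Projecting on the half-space $\sum_nx^n\le C$ then subtracts $\gamma/N$ from every entry. The result is \eqref{eq:cycle} for $k+1$. It lies in $[0,1]^N$, so it is also the projection on $\Yc_j$, and the claim follows. No other multiplier is optimal here, since $0<y_t^{j,n_t}<1$ and $f_t(y)=1-\sum_{j\in\Ic}y^{j,n_t}$ near $y_t$.

By \eqref{eq:cycle}, each round returns the caches to the uniform placement. Compared with keeping that placement fixed, DOCP pays in each round an extra\footnote{Zero link costs are not essential. With link cost $\varepsilon$, the same computation replaces $d$ by $1+(d-1)(1-\varepsilon)^2$.}
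\begin{equation}\label{eq:round}
\sum_{k=0}^{N-1}\frac{dk\gamma}{N}=\frac{\gamma d(N-1)}2 .
\end{equation}

Now let $I=d=3$, $C=1$ and $N=4$, so that $J^*=4$ and $\gamma_0=\sqrt{8/T}$. For every $T\ge128$ divisible by $4$, \eqref{eq:round} gives
\[
R_T(\mathrm{DOCP})\ge\tfrac98\sqrt{8T}>\sqrt{8T}=c^*\sqrt{2CJ^*T}.
\]
This refutes \eqref{eq:printed} for $J=J^*$, and also for $J=I<J^*$. For instance, when $T=128$ the requests of each round cost $\frac4{16},\frac7{16},\frac{10}{16},\frac{13}{16}$. DOCP pays $68$ in total and the uniform placement pays $32$, whereas \eqref{eq:printed} allows a difference of at most $32$.

\textbf{The number of users matters}. Take $I$ users without links, with $C=1$, $N=2$ and $T=kI$. Following the random-request method of \cite{infocom,limits}, let each user make $k$ independent uniform requests. Any policy pays at least $1/2$ per slot in expectation. The best fixed placement pays $(k-|S|)/2$ for a user whose two request counts differ by $S$. Since $\mathbb ES^2=k$ and $\mathbb ES^4\le3k^2$, H\"older's inequality gives $\mathbb E|S|\ge\sqrt{k/3}$. Hence every policy $\sigma$ has
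\[
R_T(\sigma)\ge\sqrt{IT/12}.
\]
Here $J^*=2$, so for $I>48$ this exceeds $c^*\sqrt{2CJ^*T}=2\sqrt T$. No change of step size or of policy can restore \eqref{eq:printed} with $J=J^*$.

\textbf{Both factors are needed together}. Consider an isolated user who starts with an empty cache and requests each of the files $1,\dots,C$ exactly $\lceil1/\gamma\rceil$ times. The projection only truncates entries at $1$, so DOCP pays
\[
C\sum_{k\ge0}\max\{1-k\gamma,0\}\ge\frac C{2\gamma},
\]
while a fixed cache holding these files pays nothing.

Let $I\ge2d$, $N\ge(d+1)C$ and $\gamma=a/\sqrt T$ for a fixed $a>0$. Form a network from $I-d$ such users and the group of $d$ users of the first example. The isolated users need only $O(\sqrt T)$ slots. Fill the remaining time with complete rounds in the group, and in any leftover slots let an isolated user repeat a file at no cost. By \eqref{eq:round},
\begin{align*}
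\liminf_{T\to\infty}\frac{R_T(\mathrm{DOCP})}{\sqrt T}
&\ge\frac{C(I-d)}{2a}+\Big(1-\frac1N\Big)\frac{ad}2\\
&\ge\frac14\Big(\frac{CI}a+\frac{ad}2\Big)\ge\frac14\sqrt{2CId}.
\end{align*}
On this network, \eqref{eq:second} is therefore asymptotically tight within a factor of $4$ for every $a$.

\section{Conclusions}\label{sec:conclusions}

The regret bound printed in \cite{d2d} is false, but its no-regret conclusion stands. With a suitable step size DOCP has regret at most $c^*\sqrt{2CIdT}$, and this order is tight for the policy. The proof needs only two facts: cheapest-first routing satisfies the exchange inequality, and projection does not increase the distance to the benchmark. Our lower bound involving the degree is specific to the update \eqref{eq:update}, and does not rule out a better dependence on the degree for other policies.

\end{document}
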